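\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{{\mathbb{R}}}
\def\CC{{\mathbb{C}}}
\def\QQ{{\mathbb{Q}}}
\def\ZZ{{\mathbb{Z}}}
\def\FF{{\mathbb{F}}}
\def\fa{{\mathfrak{a}}}
\numberwithin{equation}{section}
\newcommand{\trace}{\mathop{\rm tr}}
\newcommand{\height}{\mathop{\rm ht}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}[Thm]{Example}

\title{Prescribing recession functions on symmetric spaces \\ and asymptotic submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recession function of a geodesically convex function on a symmetric space of nonpositive curvature is a positively homogeneous, lower semicontinuous, convex function on the Euclidean building at infinity. We ask whether every function with these three properties is a recession function. We prove that this holds exactly when the non-Euclidean factor of the space has rank at most one. In every rank, however, all continuous functions with these properties are recession functions, and recession functions satisfy no inequality among finitely many values other than those that follow from convexity. The last result rests on a construction of convex functions from Busemann functions and arithmetic heights. We apply these results to submodular functions on the lattice of vector subspaces, and show that the convexity theorem for moment polytopes fails for asymptotically submodular functions.
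\end{abstract}

Keywords: Geodesic convexity, recession function, symmetric space, Euclidean building, Busemann function, height, submodular function, moment polytope

\section{Introduction}

A convex function $f$ on a Hadamard manifold $M$ has an {\em asymptotic slope} at each point of the boundary $M^\infty$ \cite{KLM,KL06}. Hirai~\cite{Hirai} extended the slope homogeneously to the Euclidean cone $CM^\infty$, called the result the {\em recession function} $f^\infty$, and made it the basis of a convex analysis for operator scaling and moment polytopes. It has since become the dual objective in duality theorems for gradient-norm minimization~\cite{HiraiFlow,HiraiSakabe}.

Three general properties of $f^\infty$ are known. It is positively homogeneous. It is lower semicontinuous in the standard topology \cite[Lemma 2.11]{KL06}. It is convex along the geodesics of the Hadamard space $CM^\infty$ \cite[Theorem 2.11]{Hirai}. We call $h:CM^\infty\to\RR\cup\{\infty\}$ {\em admissible} if it has these properties and $h(0)=0$. We call it {\em realizable} if $h=f^\infty$ for some convex $f:M\to\RR$. The subject of this paper is the question: {\em which admissible functions are realizable?}

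In Euclidean space they all are, and a finite-valued one is its own recession function. On a curved space $h\circ\exp^{-1}$ need not be convex, so there is no evident candidate for $f$. The question is especially concrete for the space $P_n$ of positive definite Hermitian matrices. A convex function on $P_n$ is {\em asymptotically submodular}~\cite{Hirai} if its recession function is the Lov\'asz extension of a submodular function on the subspaces of $\CC^n$. The examples in \cite{Hirai} come from Busemann functions, operator scaling, and the Brascamp-Lieb inequality. One may wonder whether the submodular functions arising at infinity obey further inequalities, as entropy functions do~\cite{ZhangYeung}.

Let $M=\RR^m\times N$ be a symmetric space of nonpositive curvature, where $N$ is of noncompact type. We prove the following.
\begin{itemize}
\item[(a)] Every admissible function that is real-valued and continuous in the standard topology is realizable (Theorem~\ref{thm:continuous}).
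\item[(b)] Every real-valued positively homogeneous convex function agrees, after an explicit and arbitrarily small perturbation, with a recession function on any given finite union of apartments (Theorem~\ref{thm:finite}). Hence there are no further inequalities involving finitely many values.
\item[(c)] Every admissible function is realizable if and only if $N$ has rank at most one. In higher rank there are further inequalities involving infinitely many values, and even uniform approximation fails (Theorem~\ref{thm:dichotomy}).
\end{itemize}

We have not found this question in the literature. The closest earlier work concerns convex {\em sets}. Anderson~\cite{Anderson} showed that in pinched negative curvature every closed subset of $M^\infty$ bounds a convex set. In higher rank, Kleiner and Leeb~\cite{KL06} proved rigidity of convex sets with large symmetry groups. Balser~\cite{Balser}, following a suggestion of theirs, asked which convex subsets of $M^\infty$ bound convex sets. He treated zero-dimensional subbuildings in type $A_2$, where a holonomy condition is necessary. Statements (a) and (b) show that convex functions are abundant in spite of this rigidity. In particular, a finite holonomy obstruction disappears under an arbitrarily small increase of the slopes.

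The paper is organized as follows. In Section~\ref{sec:realization} we begin with a Moreau-type envelope on a Hadamard manifold. Its kernel is the gap in the Fenchel-Young inequality for the asymptotic conjugate of~\cite{Hirai}. Although the envelope is a minimum of convex functions, it is convex whenever the function being minimized is sufficiently convex on $CM^\infty$. We then pass to symmetric spaces. We prove (a) by gluing $K$-invariant convex functions. We prove (b) by the envelope, using a height function to confine the minimization to a finite subcomplex of the building. We then prove (c).

In Section~\ref{sec:submodular} we specialize to $P_n$. We obtain submodular versions of these results and show that the height of rational subspaces is a recession function. We also show that the analogue of the moment polytope introduced in \cite{Hirai} need not be convex.

\section{Realization of recession functions}\label{sec:realization}

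\subsection{Hadamard manifolds}

We refer to \cite{BrHa,Hirai} for background. Let $M$ be a Hadamard manifold with distance $d$ and base point $o$. We write $\exp=\exp_o$ and $\log_x=\exp_x^{-1}$. Identifying $CM^\infty$ with $T_oM$, we have
\[
f^\infty(u)=\sup_{t>0}\frac{f(\exp tu)-f(o)}{t},\qquad
d^\infty(p,q)=\sup_{t>0}\frac{d(\exp tp,\exp tq)}{t},
\]
where both quotients are nondecreasing in $t$. On $CM^\infty$, topological terms refer to the {\em standard topology} of $T_oM$, whereas convexity refers to the geodesics of $d^\infty$. The distance of $T_oM$ is written $|p-q|$. The function $d^\infty$ is lower semicontinuous, and $d^\infty(p,q)\ge|p-q|$.

The Busemann function $b_p$ of $p\in CM^\infty$, normalized by $b_p(o)=0$, is convex, $C^1$, and $\|p\|$-Lipschitz. Its negative gradient at $x$ is the vector of $T_xM$ representing $p$. Angles at $x$ are at most angles at infinity, so
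\begin{equation}\label{eqn:gradb}
\|\nabla b_p(x)-\nabla b_q(x)\|\le d^\infty(p,q).
\end{equation}

\begin{Lem}\label{lem:basic}
\begin{itemize}
\item[(1)] If $f$ is convex, $u_j\to u$, and $t_j\to\infty$, then $f^\infty(u)\le\liminf_j f(\exp t_ju_j)/t_j$.
\item[(2)] The supremum of a nonempty family of realizable functions is realizable.
\end{itemize}
\end{Lem}
\begin{proof}
We normalize all convex functions to vanish at $o$.

(1). For fixed $t$ and large $j$ we have $f(\exp tu_j)/t\le f(\exp t_ju_j)/t_j$. Let $j\to\infty$ and then $t\to\infty$.

(2). By lower semicontinuity and the Lindel\"of property, the supremum $h$ is that of a countable subfamily $f_1^\infty,f_2^\infty,\ldots$. Choose $C_j\ge0$ with $f_j-C_j\le0$ on the ball of radius $j$ about $o$. Then $f:=\sup_j(f_j-C_j)$ is finite and convex, and $f^\infty\ge h$. Also $f(\exp u)\le h(u)$ for all $u$, so $f^\infty\le h$.
\end{proof}

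The asymptotic conjugate of $\frac12d(o,\cdot)^2$ is $\frac12\|\cdot\|^2$ \cite[Example 2.9]{Hirai}. We will use the corresponding Fenchel-Young gap
\[
D(x,p):=\tfrac12d(o,x)^2+b_p(x)+\tfrac12\|p\|^2\qquad(x\in M,\ p\in CM^\infty).
\]
Its gradient in the variable $x$ is denoted by $\nabla D$.

\begin{Lem}\label{lem:D}
\begin{itemize}
\item[(1)] $D(\exp p,p)=0$, $D(x,p)\ge\frac12d(x,\exp p)^2$, and $\|\nabla D(x,p)\|\ge d(x,\exp p)$.
\item[(2)] $D(x',p')\ge D(x,p')+\langle\nabla D(x,p),\log_xx'\rangle-\frac12d^\infty(p,p')^2$.
\end{itemize}
\end{Lem}
\begin{proof}
The function $D(\cdot,p)$ is $1$-strongly convex, and its value and gradient vanish at $\exp p$. This gives (1). For $w:=\log_xx'$, strong convexity gives
$D(x',p')\ge D(x,p')+\langle\nabla D(x,p'),w\rangle+\frac12\|w\|^2$.
By (\ref{eqn:gradb}), replacing $\nabla D(x,p')$ with $\nabla D(x,p)$ costs at most $d^\infty(p,p')\|w\|\le\frac12d^\infty(p,p')^2+\frac12\|w\|^2$.
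\end{proof}

\begin{Prop}\label{prop:envelope}
Let $h$ be admissible, and suppose that $p\mapsto h(p)+b_p(x)$ is convex for every $x\in M$. Then
\[
f(x):=\min_{p\in CM^\infty}D(x,p)+h(p)
\]
is convex, and $f^\infty=h$.
\end{Prop}
\begin{proof}
Lower semicontinuity gives $h\ge-C\|\cdot\|$, so the minimum is attained, say at $p$. The function being minimized is $1$-strongly convex. Hence $D(x,p')+h(p')\ge f(x)+\frac12d^\infty(p,p')^2$ for all $p'$. Lemma~\ref{lem:D}~(2) now gives $f(x')\ge f(x)+\langle\nabla D(x,p),\log_xx'\rangle$. Thus $f$ has a subgradient at every point, and is convex.

Since $\exp$ does not decrease distances, Lemma~\ref{lem:D}~(1) gives
\[
h(u)\ge f(\exp tu)/t\ge\min_q\ \tfrac t2|u-q|^2+h(q).
\]
By lower semicontinuity, the right-hand side tends to $h(u)$ as $t\to\infty$.
\end{proof}

\subsection{Symmetric spaces}

From now on $M=\RR^m\times N$, where $N=G/K$ is of noncompact type; see \cite{Eberlein,KL97}. Let $\fa\subseteq T_oM$ be the tangent space of a maximal flat. Let $\fa^+$ be a closed Weyl chamber, $\Delta$ the set of simple roots, and $W$ the Weyl group. The {\em chambers} of $CM^\infty$ are the sets $k\fa^+$ $(k\in K)$, and the {\em apartments} are the $G$-translates of $\fa$. Sums and inner products of two points are taken in an apartment containing both. For $x=\exp k\lambda$ with $\lambda\in\fa^+$, put $\lambda(x):=\lambda$.

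For $\mu\in\fa^+$, the function $x\mapsto\langle\mu,\lambda(x)\rangle$ is convex and $\|\mu\|$-Lipschitz, being the maximum of $b_p$ over $p\in K(-\mu)$. For $I\subseteq\Delta$, let $\pi_I$ be the orthogonal projection of $\fa$ onto $\bigcap_{\alpha\in I}\ker\alpha$. It is the average over the subgroup $W_I\subseteq W$ generated by the reflections for $I$. It maps $\fa^+$ into itself, and $\langle\mu,\pi_I\lambda\rangle\le\langle\mu,\lambda\rangle$ for $\mu,\lambda\in\fa^+$. We write $\pi_\alpha$ for $\pi_{\{\alpha\}}$.

The chambers containing the facet $\fa^+\cap\ker\alpha$ form a sphere of positive dimension. Hence, for each $\alpha\in\Delta$, there is a sequence $k_j\to1$ in $K$ such that
\begin{equation}\label{eqn:fold}
\mbox{the midpoint of $\lambda$ and $k_j\lambda$ in $CM^\infty$ is $\pi_\alpha\lambda$}\qquad(\lambda\in\fa^+).
\end{equation}

Let $\omega_\alpha\in\fa$ be orthogonal to $\RR^m$ with $\beta(\omega_\alpha)=\delta_{\alpha\beta}$ for $\beta\in\Delta$. The points $k\omega_\alpha$ are called {\em vertices}. A point of a chamber is uniquely written as $z+\sum_vc_vv$, where $z\in\RR^m$, $c_v\ge0$, and $v$ ranges over the vertices of the chamber.

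A function is {\em piecewise linear} if it is linear on each chamber. A real-valued piecewise linear function $\phi$ is convex on an apartment if and only if
\begin{equation}\label{eqn:wall}
\phi(v)+\phi(v')-\phi(v+v')\ge0
\end{equation}
whenever $v,v'$ are the unshared vertices of two adjacent chambers of that apartment. Here $v+v'$ lies in the common facet. For each $x$, the function $p\mapsto b_p(x)$ is piecewise linear \cite[proof of Proposition 2.29]{Hirai}. So is
\[
\sigma(k\lambda):=\sum_{\beta>0}\beta(\lambda)\qquad(k\in K,\ \lambda\in\fa^+),
\]
where the sum is over the positive roots. On each apartment $\sigma=\sum_{\beta>0}|\beta|$, so the left-hand side of (\ref{eqn:wall}) is at least $2$ for $\phi=\sigma$.

\begin{Lem}\label{lem:sigma}
\begin{itemize}
\item[(1)] Let $\phi$ be piecewise linear and bounded on the set of vertices. Then $\sigma+\tau\phi$ is convex for all small $\tau>0$.
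\item[(2)] Let $E$ be an apartment. For all small $\tau>0$, the functions $p\mapsto\sigma(p)+\tau b_p(x)$ $(x\in M)$ are simultaneously convex on $E$.
\end{itemize}
\end{Lem}
\begin{proof}
(1) follows from (\ref{eqn:wall}). For (2), take a point $o'$ of the flat bounded by $E$, and identify this flat with $E$ by $\exp_{o'}$. For $p\in E$ we have
\[
b_p(x)-b_p(o')=\lim_{t\to\infty}\frac{d(x,\exp_{o'}tp)^2-t^2\|p\|^2}{2t}.
\]
By the CAT(0) inequality the right-hand side is convex in $p$. The function $p\mapsto b_p(o')$ is piecewise linear and independent of $x$. So it suffices to choose $\tau$ for which $\sigma+\tau b_{(\cdot)}(o')$ satisfies the finitely many inequalities (\ref{eqn:wall}) of $E$.
\end{proof}

\subsubsection{Continuous functions}

Continuous functions are understood to be real-valued. Continuity and convexity together imply that, on each chamber, $h$ agrees with a $K$-invariant convex function.

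\begin{Lem}\label{lem:dominant}
Let $h$ be continuous and admissible, and let $L:=\max_{\|u\|=1}|h(u)|$. For each $k\in K$ there is a set $B_k\subseteq\fa^+$ of vectors of norm at most $L$ such that
\[
h(k\lambda)=\sup_{\mu\in B_k}\langle\mu,\lambda\rangle\qquad(\lambda\in\fa^+).
\]
In particular, $h(k\pi_I\lambda)\le h(k\lambda)$, and $x\mapsto h(k\pi_I\lambda(x))$ is convex and $L$-Lipschitz on $M$.
\end{Lem}
\begin{proof}
By (\ref{eqn:fold}), $2h(k\pi_\alpha\lambda)\le h(k\lambda)+h(kk_j\lambda)$. Letting $j\to\infty$, we get $h(k\pi_\alpha\lambda)\le h(k\lambda)$. Let $B_k$ be the set of gradients of the sublinear function $\lambda\mapsto h(k\lambda)$ at the interior points of $\fa^+$ where it is differentiable. These points are dense in $\fa^+$, so the formula holds. The gradient $\mu$ at $\lambda$ satisfies $\langle\mu,\lambda-\pi_\alpha\lambda\rangle\ge h(k\lambda)-h(k\pi_\alpha\lambda)\ge0$ for all $\alpha\in\Delta$. Hence $\mu\in\fa^+$. The last claims follow from $h(k\pi_I\lambda)=\sup_\mu\langle\pi_I\mu,\lambda\rangle$.
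\end{proof}

To glue these functions, we use the fact that the angular coordinate $k$ varies exponentially slowly away from the walls.

\begin{Lem}\label{lem:flag}
For each $\alpha\in\Delta$ there are smooth maps $Q_\alpha$ on $M$ and $q_\alpha$ on $K$, with values in one Euclidean space, and a constant $C$, with the following properties.
\begin{itemize}
\item[(1)] $q_\alpha(k)=q_\alpha(k')$ if and only if $k\omega_\alpha=k'\omega_\alpha$.
\item[(2)] If $\gamma$ is a unit-speed geodesic with $\gamma(0)=\exp k\lambda$ and $\lambda\in\fa^+$, then
\[
\|Q_\alpha(\gamma(0))-q_\alpha(k)\|+\|(Q_\alpha\circ\gamma)'(0)\|+\|(Q_\alpha\circ\gamma)''(0)\|\le Ce^{-\alpha(\lambda)}.
\]
\end{itemize}
\end{Lem}
\begin{proof}
We may assume $M=N$. By Tits~\cite{Tits} (see also \cite{BenoistQuint}), $G$ has a real irreducible representation $R$ whose highest restricted weight $\chi$ is a positive multiple of $\langle\omega_\alpha,\cdot\rangle$ and has a one-dimensional weight space. The stabilizer of this line is the stabilizer of $\omega_\alpha$. Every other weight is at most $\chi-\alpha$ on $\fa^+$.

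Choose an inner product for which $K$ acts by orthogonal matrices and $T_oN$ by symmetric ones. Let $P$ be the orthogonal projection onto the highest weight line. Put
\[
q_\alpha(k):=R(k)PR(k)^\top,\qquad Q_\alpha(go):=R(g)R(g)^\top/\trace R(g)R(g)^\top.
\]
Then (1) holds. For (2), write $\gamma(t)=ke^\lambda e^{tw}o$ with $\|w\|=1$, and put $A:=e^{-\chi(\lambda)}R(e^\lambda)$. Then $\|A-P\|_{\rm op}\le e^{-\alpha(\lambda)}$, and
\[
R(k)^\top Q_\alpha(\gamma(t))R(k)=AR(e^{2tw})A/\trace AR(e^{2tw})A.
\]
The right-hand side is a smooth function of $(A,w,t)$, where $A$ ranges over the compact convex set of symmetric matrices with $AP=P$ and $\|A\|_{\rm op}\le1$. For $A=P$ it is identically $P$. So its difference from $P$ and its first two $t$-derivatives at $t=0$ are $O(\|A-P\|_{\rm op})$.
\end{proof}

\begin{Prop}\label{prop:positive}
A continuous admissible function that is positive outside the origin is realizable.
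\end{Prop}

The proof patches local solutions by a maximum, in the manner of Richberg's regularization~\cite{Richberg}.

\begin{proof}
Let $h_0$ be the given function, let $0<\epsilon\le1$, and put $h:=h_0+\epsilon\sigma$. We construct a convex $f$ with $h\le f^\infty\le h+\epsilon\|\cdot\|$. This suffices. Indeed, $h_0\le f^\infty\le(1+C_0\epsilon)h_0$ with $C_0$ independent of $\epsilon$. So $h_0$ is the supremum of the functions $f^\infty/(1+C_0\epsilon)$, and Lemma~\ref{lem:basic}~(2) applies.

For $I\subseteq\Delta$, put $m_I(\lambda):=\max_{\beta\in I}\beta(\lambda)$, with $m_\emptyset:=0$. The difference $\sigma(\lambda)-\sigma(\pi_I\lambda)$ is the sum of $\beta(\lambda)$ over the positive roots in the span of $I$. Also $\|\lambda-\pi_I\lambda\|=O(m_I(\lambda))$. By Lemma~\ref{lem:dominant}, there is therefore $C_1$ with
\begin{equation}\label{eqn:gap}
\epsilon\,m_I(\lambda)\le h(k\lambda)-h(k\pi_I\lambda)\le C_1m_I(\lambda)\qquad(k\in K,\ \lambda\in\fa^+).
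\end{equation}
Put $A:=4+2C_1/\epsilon$ and $a_I:=A^{|I|+1}\delta$, where $\delta>0$ is so small that $2a_\Delta\le\epsilon$. Let $\psi:=\sqrt{1+d(o,\cdot)^2}$. Since $\frac12d(o,\cdot)^2$ is $1$-strongly convex, $\psi''\ge\psi^{-3}$ along unit-speed geodesics. Define
\[
S(x):=\{\alpha\in\Delta\mid\alpha(\lambda(x))\le\delta\psi(x)\},\qquad U_I:=\{x\in M\mid S(x)\subseteq I\}.
\]
Each $U_I$ is open.

{\em Local solutions.}
Put $Q_I:=(Q_\alpha)_{\alpha\notin I}$ and $q_I:=(q_\alpha)_{\alpha\notin I}$. By Lemma~\ref{lem:flag}~(1), $q_I(k)$ and $\lambda$ determine $k\pi_I\lambda$. By compactness, there is $\eta>0$ such that
\[
\|q_I(k)-q_I(k')\|<2\eta\ \Rightarrow\ |h(k\pi_I\lambda)-h(k'\pi_I\lambda)|\le\delta\|\lambda\|\qquad(\lambda\in\fa^+).
\]
Choose finitely many $k_i\in K$ and smooth functions $\theta_i\ge0$, supported in the $\eta$-balls about $q_I(k_i)$, whose sum is $1$ near $q_I(K)$. (For $I=\Delta$, take one constant function.) Define
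\[
F_I(x):=\sum_i\theta_i(Q_I(x))\,h(k_i\pi_I\lambda(x))+a_I\psi(x).
\]

We work in the region $\Omega:=\{\psi>r\}$, where $r$ is large. Along a unit-speed geodesic in $U_I$, each summand is a product $\theta\Phi$. Here $\Phi$ is convex and Lipschitz by Lemma~\ref{lem:dominant}. Also $\theta\ge0$ and $\theta',\theta''=O(e^{-\delta\psi})$ by Lemma~\ref{lem:flag}. In the sense of distributions,
\[
F_I''\ge a_I\psi^{-3}-O(\psi e^{-\delta\psi}).
\]
So $F_I$ is locally convex on $U_I\cap\Omega$.

For $x=\exp k\lambda\in\overline{U_I}\cap\Omega$, the point $Q_I(x)$ is close to $q_I(k)$. Hence the sum in the definition of $F_I(x)$ is within $\delta\psi(x)$ of $h(k\pi_I\lambda)$. With $\hat h:=h\circ\log_o$, we obtain from (\ref{eqn:gap})
\begin{equation}\label{eqn:FI}
(a_I-\delta)\psi-C_1m_I\le F_I-\hat h\le2a_I\psi-\epsilon\,m_I\qquad\mbox{on }\overline{U_I}\cap\Omega.
\end{equation}

{\em Patching.}
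For $x\in\Omega$, let $F(x):=\max\{F_I(x)\mid x\in U_I\}$. By (\ref{eqn:FI}), with $I=S(x)$ for the lower bound,
\begin{equation}\label{eqn:F}
\hat h+\delta\psi\le F\le\hat h+\epsilon\psi.
\end{equation}
We claim that $F_I(x)<F(x)$ for $x\in(\overline{U_I}\setminus U_I)\cap\Omega$. By (\ref{eqn:F}) we may assume $F_I(x)\ge\hat h(x)$. Then $m_I\le2a_I\psi/\epsilon$ at $x$. The set $J:=I\cup S(x)$ is strictly larger than $I$, and it satisfies $x\in U_J$ and $m_J\le2a_I\psi/\epsilon$. Thus, at $x$,
\[
F_J-\hat h\ge(A-1-2C_1/\epsilon)a_I\psi=3a_I\psi>F_I-\hat h,
\]
which proves the claim.

The functions $F_I$ are continuous. So, near each $x\in\Omega$, the function $F$ is the maximum of the fixed family $\{F_I\mid x\in U_I\}$. Hence $F$ is locally convex on $\Omega$. Take $T$ larger than the maximum of $F$ on $\{\psi=r+1\}$. Let $f:=T$ on $\{\psi\le r+1\}$ and $f:=\max(F,T)$ elsewhere. Then $f$ is convex, and (\ref{eqn:F}) gives the required bounds on $f^\infty$.
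\end{proof}

\begin{Thm}\label{thm:continuous}
Every continuous admissible function on $CM^\infty$ is realizable.
\end{Thm}
\begin{proof}
The restriction of $h$ to $\RR^m$ is the support function of a compact convex set. Take $\mu$ in its relative interior, and subtract the linear function $\langle\mu,z\rangle$ of the Euclidean component $z$. This does not affect realizability. Now $h\ge0$ on $\RR^m$, and its zeros there form a subspace. By subadditivity, $h$ is invariant under translation by this subspace. Discarding it, we may assume $h>0$ on $\RR^m\setminus\{0\}$.

Write $u=(z,u_1,\ldots,u_l)$ according to the irreducible factors $N_i$ of $N$. In an irreducible root system, two nonzero dominant vectors have positive inner product. So Lemma~\ref{lem:dominant} has two consequences.
\begin{itemize}
\item $h$ does not increase when a component $u_i$ is multiplied by $t\in[0,1]$. In particular $h\ge0$, and $h(u)=0$ only if $z=0$ and $h(u_i)=0$ for all $i$.
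\item If $h$ vanishes at a nonzero point of a chamber of $CN_i^\infty$, then it vanishes on that chamber.
\end{itemize}
If $N_i$ has rank at least two, adjacent chambers share nonzero points. Then $h$ is either zero on $CN_i^\infty$ or positive on $CN_i^\infty\setminus\{0\}$.

Fix $u^*\in CM^\infty$ and $\eta>0$. By Lemma~\ref{lem:basic}~(2), it suffices to find a convex $f$ with $f^\infty\le(1+\eta)h$ and $f^\infty(u^*)=h(u^*)$. Discard all factors $N_i$ with $h(u_i^*)=0$, by setting $u_i=0$. This does not increase $h$, and by subadditivity it preserves $h(u^*)$.

Let $N_1,\ldots,N_e$ be the remaining factors of rank one, and let $M'$ be the product of the other remaining factors, including $\RR^m$. Put $\xi_i:=u_i^*/\|u_i^*\|$. The function
\[
\tilde h(t,u'):=h(|t_1|\xi_1,\ldots,|t_e|\xi_e,u')\qquad(t\in\RR^e,\ u'\in CM'^\infty)
\]
is continuous, admissible, and positive outside the origin. By Proposition~\ref{prop:positive}, it is realized by a convex function $\tilde f$ on $\RR^e\times M'$. This function has bounded slopes, so it is Lipschitz. After averaging over sign changes, it is even in each $t_i$, and hence nondecreasing in $t_i\ge0$.

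By continuity and positivity, there are proper open neighborhoods $O_i\subset N_i^\infty$ of $\xi_i$ such that
\[
\tilde h(t,u')\le(1+\eta)\,h(t_1\xi_1',\ldots,t_e\xi_e',u')\qquad(t\ge0,\ \xi_i'\in O_i).
\]
By Anderson's theorem~\cite{Anderson}, $N_i^\infty\setminus O_i$ is the boundary at infinity of a closed convex subset of $N_i$. The distance $\varphi_i$ from this subset is convex. Its slope is $0$ outside $O_i$. It is $1$ on $O_i$, since $N_i$ is Gromov hyperbolic. Then $f(x):=\tilde f(\varphi_1(x_1),\ldots,\varphi_e(x_e),x')$ is as required.
\end{proof}

\subsubsection{Interpolation on finitely many apartments}

Continuous admissible functions satisfy the additional inequalities of Lemma~\ref{lem:dominant}, which fail already for the slopes of Busemann functions. So Theorem~\ref{thm:continuous} does not give (b), and we turn to the envelope. By Lemma~\ref{lem:sigma}~(2), a small multiple of $\sigma$ absorbs the nonconvexity of $p\mapsto\tau b_p(x)$ on finitely many apartments. The difficulty is that the convex hull of finitely many apartments usually has infinitely many chambers. The next lemma supplies a convex penalty that makes all but finitely many vertices expensive. We use the convention $0\cdot\infty=0$.

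\begin{Lem}\label{lem:height}
Let $Y$ be a finite union of apartments. There is a convex piecewise linear function $\nu:CM^\infty\to[0,\infty]$ that is zero on $\RR^m$ and finite on $Y$, and such that for each $T<\infty$ only finitely many vertices $v$ satisfy $\nu(v)\le T$.
\end{Lem}

We use the naive height of Moriwaki \cite[Section 3.2]{Moriwaki}, taken for a big polarization. For a field $\FF$ finitely generated over $\QQ$, it gives functions $\height:\mathbb P(\FF^n)\to\RR_{\ge0}$ with the following properties.
\begin{itemize}
\item $\height(a\otimes b)=\height(a)+\height(b)$.
\item For each $\FF$-linear map $B$ there is $C_B$ with $\height(Ba)\le\height(a)+C_B$ whenever $Ba\ne0$.
\item Subsets of $\mathbb P(\FF^n)$ of bounded height are finite.
\end{itemize}
The first two follow directly from the defining formula. The third is Northcott's theorem \cite[Theorem 4.3]{Moriwaki}.

\begin{proof}
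We may assume $M=N$. Suppose first that $G$ is a complex group. We take it simply connected, and split over $\QQ$. Identify $\fa$ with its dual. Let $\chi_i$ be the fundamental weights, which are positive multiples of the vertices of $\fa^+$. Let $V_i$ be the fundamental representations, with highest weight vectors $e_i$, all defined over $\QQ$.

Choose a finitely generated subfield $\FF\subset\CC$ such that the apartments of $Y$ have the form $g\fa$ with $g\in G(\FF)$. By the Bruhat decomposition of $G(\FF)$, any two points of $G(\FF)\fa^+$ lie in an apartment of this form. In particular $G(\FF)\fa^+$ is convex. Define
\[
\nu_0\Bigl(g\sum_ic_i\chi_i\Bigr):=\sum_ic_i\height(ge_i)\qquad(g\in G(\FF),\ c_i\ge0),
\]
and $\nu_0:=\infty$ elsewhere. The point $\chi_i$ and the line $\CC e_i$ have the same stabilizer. So $\nu_0$ is well defined, and Northcott's theorem gives the finiteness property.

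Consider adjacent chambers $g\fa^+$ and $gs_i\fa^+$, where $s_i\in G(\QQ)$ represents a simple reflection. We have $\chi_i+s_i\chi_i=\sum_{j\ne i}n_j\chi_j$ with integers $n_j\ge0$. The vector $e_i\wedge s_ie_i$ is a highest weight vector of this weight. By complete reducibility, there is an equivariant linear map $V_i\otimes V_i\to\bigotimes_{j\ne i}V_j^{\otimes n_j}$ over $\QQ$ sending $e_i\otimes s_ie_i$ to $\bigotimes_je_j^{\otimes n_j}$. Therefore
\[
\sum_{j\ne i}n_j\height(ge_j)\le\height(ge_i)+\height(gs_ie_i)+C
\]
with $C$ independent of $g\in G(\FF)$. Thus $\nu_0$ satisfies (\ref{eqn:wall}) up to a uniformly bounded error. Then $\nu:=\nu_0+C'\sigma$ is as required for large $C'$.

In general, rescale the metrics of the irreducible factors, which does not affect convexity. Then $N$ is a totally geodesic subspace of the symmetric space of the complexification of $G$. The induced map of buildings sends apartments linearly into apartments. With compatible positive systems, it sends chambers into chambers. Each vertex $k\omega_\alpha$ becomes a positive combination of vertices $k\chi_i$, with coefficients depending only on $\alpha$. So we may restrict the function constructed for the complexification.
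\end{proof}

\begin{Thm}\label{thm:finite}
Let $h:CM^\infty\to\RR$ be positively homogeneous and convex. Let $Y$ be a finite union of apartments, and let $\epsilon>0$. Then there is a Lipschitz convex function $f:M\to\RR$ with
\[
f^\infty=h+\epsilon\sigma\quad\mbox{on }Y.
\]
\end{Thm}
\begin{proof}
Fix a smooth convex function $\kappa\ge d$ on $M\times M$ that is constant on the diagonal and $\Lambda$-Lipschitz in each variable, where $\Lambda\ge1$. One choice is $\sqrt{1+d^2}$. Another will be used in Section~\ref{sec:submodular}.

{\em The penalized function.}
Take $\nu$ from Lemma~\ref{lem:height}. Let $\nu'$ be the piecewise linear function that equals $\nu$ on $Y$ and vanishes at all other vertices. After multiplying $\nu$ by a small positive number, $\frac\epsilon2\sigma-\nu'$ is convex by Lemma~\ref{lem:sigma}~(1). Define convex functions
\[
h_1:=h+\tfrac\epsilon2\sigma-\nu',\qquad h_2:=h_1+\tfrac\epsilon2\sigma,\qquad g:=h_2+\nu.
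\]
Then $g=h+\epsilon\sigma$ on $Y$. Let $L_0$ be a common Lipschitz constant of $h_2$ and $g$ on the apartments of $Y$, and put $L:=L_0+1$. We claim
\begin{align}
g(p)&\ge g(u)-L_0d^\infty(u,p)&&(u\in Y,\ p\in CM^\infty),\label{eqn:lower1}\\
h_2(p+q)&\ge h_2(p)-L_0\|q\|&&(p,q\mbox{ in a common chamber}).\label{eqn:lower2}
\end{align}
Recall that every apartment of a spherical building contains an antipode of every point; see \cite[Section 3]{KL97}. Let $E\subseteq Y$ be an apartment containing $u$. Applying this fact to the space of directions at $u$, we can extend the geodesic $[p,u]$ beyond $u$ inside $E$. Convexity then gives (\ref{eqn:lower1}). By the same fact, the chamber containing $p,q$ is opposite to a chamber of $E$. In the apartment containing these two chambers, $-q$ belongs to $E$ and $h_2(p)\le h_2(p+q)+h_2(-q)$. This gives (\ref{eqn:lower2}).

{\em Definition of $f$.}
Call a vertex $v$ {\em low} if $\nu(v)\le2L\Lambda\|v\|$. Let $Z$ be the set of points $z+\sum_vc_vv$ for which every $v$ with $c_v>0$ is low. It is a finite union of closed faces of chambers, and $g$ is finite and continuous on it. Since $\nu=g-h_2\le2L_0\|\cdot\|$ on $Y$, we have $Y\subseteq Z$.

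Choose finitely many apartments such that any two points of $Z$ lie in one of them. By Lemma~\ref{lem:sigma}~(2), there is $\tau>0$ such that $p\mapsto\frac\epsilon2\sigma(p)+\tau b_p(x)$ is convex on each of these apartments for all $x\in M$. Then
\[
\Gamma_x(p):=\tau D(x,p)+g(p)
\]
is $\tau$-strongly convex on every geodesic with endpoints in $Z$. Define
\begin{equation}\label{eqn:f}
f(y):=\min\{L\kappa(y,x)+\Gamma_x(p)\mid x\in M,\ p\in Z\}.
\end{equation}
By Lemma~\ref{lem:D}~(1) and $g\ge-L_0\|\cdot\|$, the objective is coercive in $(x,p)$. So the minimum is attained. The function $f$ is $L\Lambda$-Lipschitz.

{\em Convexity of $f$.}
Fix $y$ and a minimizer $(x,p)$. Write $\nabla_1\kappa,\nabla_2\kappa$ for the two partial gradients of $\kappa$ at $(y,x)$. Then
\begin{equation}\label{eqn:stationary}
L\nabla_2\kappa+\tau\nabla D(x,p)=0,\qquad\mbox{and hence}\qquad\tau d(x,\exp p)\le L\Lambda
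\end{equation}
by Lemma~\ref{lem:D}~(1). We show that
\begin{equation}\label{eqn:growth}
\Gamma_x(p')\ge\Gamma_x(p)+\tfrac\tau2d^\infty(p,p')^2\qquad(p'\in Z).
\end{equation}
By strong convexity, it suffices to prove $\Gamma_x(q)\ge\Gamma_x(p)$ for $q\in[p,p']$ near $p$. Such a point $q$ need not lie in $Z$.

An initial segment of $[p,p']$ lies in one chamber. In this chamber, write $q=q_0+q_1$, where $q_1$ collects the terms $c_vv$ for which $v$ is not low. Then $q_0\in Z$, and $q_0\to p$ as $q\to p$. Also $\nu(q_1)\ge2L\Lambda\|q_1\|$. The chamber is tangent to a flat through $o$, so $b_{q_1}(\exp q_0)=-\langle q_0,q_1\rangle$. Using the linearity of $b_{(\cdot)}(x)$ and $\nu$ on the chamber, together with (\ref{eqn:lower2}), we get
\begin{align*}
\Gamma_x(q)-\Gamma_x(q_0)
&=\tau\bigl(b_{q_1}(x)+\langle q_0,q_1\rangle+\tfrac12\|q_1\|^2\bigr)+h_2(q)-h_2(q_0)+\nu(q_1)\\
&\ge\|q_1\|\bigl(2L\Lambda-L_0-\tau d(x,\exp q_0)\bigr).
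\end{align*}
By (\ref{eqn:stationary}) and $L\Lambda>L_0$, this is nonnegative for $q$ near $p$. Since $p$ minimizes $\Gamma_x$ on $Z$, we have $\Gamma_x(q_0)\ge\Gamma_x(p)$. This proves (\ref{eqn:growth}).

Now let $y',x'\in M$ and $p'\in Z$. From (\ref{eqn:growth}) and Lemma~\ref{lem:D}~(2), and from the convexity of $\kappa$, we have
\begin{align*}
\Gamma_{x'}(p')&\ge\Gamma_x(p)+\tau\langle\nabla D(x,p),\log_xx'\rangle,\\
L\kappa(y',x')&\ge L\kappa(y,x)+L\langle\nabla_1\kappa,\log_yy'\rangle+L\langle\nabla_2\kappa,\log_xx'\rangle.
\end{align*}
Adding these and using (\ref{eqn:stationary}), we obtain $f(y')\ge f(y)+L\langle\nabla_1\kappa,\log_yy'\rangle$. Thus $f$ is convex.

{\em The recession function.}
By Lemma~\ref{lem:D}~(1), the minimum over $x$ of $L\kappa(y,x)+\tau D(x,p)$ is within $(L\Lambda)^2/2\tau$ of $L\kappa(y,\exp p)$. Substituting $p=tq$ in (\ref{eqn:f}), we get
\[
\frac{f(\exp tu)}t=\min_{q\in Z}\Bigl\{L\,\frac{\kappa(\exp tu,\exp tq)-\kappa(o,o)}t+g(q)\Bigr\}+O(1/t).
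\]
The quotient is continuous in $q$, and it increases with $t$ to $\kappa^\infty(u,q)$. Since $L>L_0$, the minimizers remain in a compact set. Therefore
\begin{equation}\label{eqn:finfty}
f^\infty(u)=\min_{q\in Z}\ L\kappa^\infty(u,q)+g(q)\qquad(u\in CM^\infty).
\end{equation}
We have $\kappa^\infty\ge d^\infty$ and $\kappa^\infty(u,u)=0$. So (\ref{eqn:lower1}) gives $f^\infty=g=h+\epsilon\sigma$ on $Y$.
\end{proof}

Consequently, any closed condition on $(f^\infty(u_1),\ldots,f^\infty(u_l))$ that holds for all Lipschitz convex $f$ holds for all real-valued positively homogeneous convex functions on $CM^\infty$.

\begin{Ex}
The term $\epsilon\sigma$ cannot be omitted. This follows from the holonomy argument of Kleiner and Leeb (see \cite{Balser}), which we recall for the product of two hyperbolic planes. Let $u_i=(\xi_i,\eta_i)$ $(1\le i\le4)$, where the $\xi_i$ are distinct boundary points, and so are the $\eta_i$. Put $\beta_i(x,y):=b_{\xi_i}(x)-b_{\eta_i}(y)$. On the flat $F_{ij}$ joining $u_i$ and $u_j$, the sum $\beta_i+\beta_j$ is a constant $c_{ij}$. Choose the cross ratios of the two quadruples so that $c:=c_{12}-c_{23}+c_{34}-c_{41}\ne0$.

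Suppose that $f^\infty(u_i)=0$ for all $i$, and let $S$ be a nonempty sublevel set of $f$. The ray from a point of $S$ to $u_i$ stays in $S$. It is strongly asymptotic to a line of $F_{ij}$ from $u_j$ to $u_i$ with the same value of $\beta_i$. Along this line the distance from $S$ is convex and bounded, and hence zero. So the intervals $I_i:=\beta_i(S)$ satisfy $I_j=c_{ij}-I_i$. Then $I_1=I_1+c$, which forces $I_1=\RR$ and $F_{12}\subseteq S$. In particular $f^\infty(\xi_1,0)\le0$. But the distance $h$ from the convex set $\bigcup_i\RR_{\ge0}u_i$ vanishes at each $u_i$ and is positive at $(\xi_1,0)$.
\end{Ex}

\subsubsection{Lower semicontinuous functions}

The midpoint of two points of $CM^\infty$ jumps under small perturbations in the standard topology. The midpoint of two points of $M$ does not. This difference produces the inequalities announced in (c).

\begin{Lem}\label{lem:hidden}
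Let $\xi\in\fa^+$ and $\alpha\in\Delta$. There are nonempty open subsets $O_1,O_2,\ldots$ of the orbit $K\xi$ with the following property. For every choice of $\xi_j\in O_j$, we have $\xi_j\to\xi$, and every convex $f:M\to\RR$ satisfies
\begin{equation}\label{eqn:hidden}
2f^\infty(\pi_\alpha\xi)\le f^\infty(\xi)+\liminf_{j\to\infty}f^\infty(\xi_j).
\end{equation}
\end{Lem}
\begin{proof}
Take $k_j$ as in (\ref{eqn:fold}). For fixed $j$, the rays $\exp t\xi$ and $\exp tk_j\xi$ stay at bounded distance from two rays in a common flat. So their midpoint stays at bounded distance from $\exp t\pi_\alpha\xi$. Since $\log_o$ is $1$-Lipschitz, for some $t_j\ge j$ this midpoint is $\exp t_jw_j$ with $|w_j-\pi_\alpha\xi|<1/j$.

Keep $t_j$ fixed. The last inequality persists when $k_j\xi$ is replaced by any $\xi_j$ in a small neighborhood $O_j$ of $k_j\xi$. We take $O_j$ of diameter less than $1/j$. Convexity gives
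$2f(\exp t_jw_j)\le2f(o)+t_j(f^\infty(\xi)+f^\infty(\xi_j))$.
Now apply Lemma~\ref{lem:basic}~(1).
\end{proof}

\begin{Thm}\label{thm:dichotomy}
If $N$ has rank at most one, then every admissible function on $CM^\infty$ is realizable. If $N$ has rank at least two, then there are an admissible function $h$ with $0\le h\le\|\cdot\|$ and a constant $c>0$ such that
\[
\sup_{\|u\|=1}|f^\infty(u)-h(u)|\ge c
\]
for every convex $f:M\to\RR$.
\end{Thm}
\begin{proof}
Suppose that $N$ has rank at least two. Let $\xi_0\in\fa^+$ be the unit vector in the direction of the sum of the positive roots. It is regular, and $-\xi_0\in W\xi_0$. So the antipodes of any point of $K\xi_0$ form an open dense subset of $K\xi_0$, namely a big Bruhat cell. Fix $\alpha\in\Delta$ and apply Lemma~\ref{lem:hidden} to $\xi_0$. We can choose $\xi_j\in O_j$ inductively so that $\xi_0,\xi_1,\xi_2,\ldots$ are pairwise antipodal.

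The set $S:=\bigcup_{j\ge0}\RR_{\ge0}\xi_j$ is closed and convex. Hence $h:=d^\infty(\cdot,S)$ is admissible. The vector $w:=\pi_\alpha\xi_0$ is singular, and it is nonzero because the rank is at least two. So $h(w)>0$, while $h(\xi_j)=0$ for all $j$. By (\ref{eqn:hidden}), we may take $c=h(w)/2$.

Suppose next that $N$ has rank at most one. We use Lemma~\ref{lem:basic}~(2) repeatedly. For large $L$, the function $u\mapsto\min_ph(p)+Ld^\infty(u,p)$ is admissible and $L$-Lipschitz for $d^\infty$. These functions increase to $h$. So we may assume that $h$ is Lipschitz for $d^\infty$.

Write points as $(z,v)\in\RR^m\times CN^\infty$, and fix a point $u^*$. On an apartment containing $u^*$, the function $h$ is the support function of a compact convex set. Choose $p$ in its relative interior with $\langle p,u^*\rangle$ as close to $h(u^*)$ as we like. The Euclidean component $\mu$ of $p$ lies in the relative interior of the set whose support function is $h|_{\RR^m}$. Hence $h(z,0)-\langle\mu,z\rangle$ vanishes on a subspace $V$, and is at least a positive multiple of the distance from $V$. The function $h(z,v)-\langle\mu,z\rangle$ is invariant under $V$. So
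\[
g(v):=\min_z\ h(z,v)-\langle\mu,z\rangle
\]
is attained with $\|z\|=O(\|v\|)$, and $g$ is admissible. The function $\langle\mu,z\rangle+g(v)$ is at most $h$, and at $u^*$ it is at least $\langle p,u^*\rangle$. Thus it suffices to realize $g$ on $N$.

There is nothing to prove if $N$ is a point. Otherwise $CN^\infty$ is a union of rays glued at the origin. Convexity then means that $g(\xi)+g(\eta)\ge0$ for distinct unit vectors $\xi,\eta$. If $g\ge0$, then $g$ is a supremum of nonnegative continuous homogeneous functions. These are convex, and Theorem~\ref{thm:continuous} realizes them. If $g(\xi)=-a<0$, then $g\ge a$ at all other unit vectors. The slope of $b_\xi$ is $-1$ at $\xi$ and $1$ elsewhere. So $g-ab_\xi^\infty$ is nonnegative and lower semicontinuous. We realize it, and add $ab_\xi$.
\end{proof}

We do not know an intrinsic description of all realizable functions in higher rank. By Theorems~\ref{thm:finite} and \ref{thm:dichotomy}, none can be given by adding non-strict inequalities among finitely many values to admissibility.

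\section{Asymptotically submodular functions}\label{sec:submodular}

We now take $M=P_n=\RR\times SL(n,\CC)/SU(n)$, with the notation of \cite[Section 2.4]{Hirai}. A point of $CP_n^\infty$ is written $\lambda\cdot{\cal U}$. Here $\lambda_1\ge\cdots\ge\lambda_n$, and ${\cal U}=(U_1\subset\cdots\subset U_n)$ is a complete flag. The subspace $U_i$ is identified with the point $(1,\ldots,1,0,\ldots,0)\cdot{\cal U}$ having $i$ ones.

Functions $\rho$ on subspaces are assumed to satisfy $\rho(\{0\})=0$. Such a function is {\em submodular} if $\rho(X)+\rho(X')\ge\rho(X\cap X')+\rho(X+X')$. Equivalently, its {\em Lov\'asz extension}
\[
\overline\rho(\lambda\cdot{\cal U}):=\sum_{i=1}^n(\lambda_i-\lambda_{i+1})\rho(U_i)\qquad(\lambda_{n+1}:=0)
\]
is convex \cite[Proposition 2.35]{Hirai}. Continuity and lower semicontinuity of $\rho$ on the Grassmannians pass to $\overline\rho$.

For real-valued $\rho$, it suffices by (\ref{eqn:wall}) to check submodularity on {\em adjacent} pairs, that is, pairs with $\dim X=\dim X'=\dim(X\cap X')+1$. We scale $\sigma$ so that $\sigma(X)=\dim X\,(n-\dim X)$. Its submodular inequality has slack $2$ on each adjacent pair.

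\subsection{Submodular functions at infinity}

\begin{Thm}\label{thm:submodular}
\begin{itemize}
\item[(1)] For every continuous submodular function $\rho$, there is a convex function $f$ on $P_n$ with $f^\infty=\overline\rho$.
\item[(2)] Let $\rho$ be any real-valued submodular function, ${\cal X}$ a finite set of subspaces, and $\epsilon>0$. There is an asymptotically submodular function $f$ with $f^\infty(X)=\rho(X)+\epsilon\dim X\,(n-\dim X)$ for all $X\in{\cal X}$.
\item[(3)] For $n\ge4$, there is a bounded lower semicontinuous submodular function whose Lov\'asz extension is not realizable.
\end{itemize}
\end{Thm}
\begin{proof}
(1) is a case of Theorem~\ref{thm:continuous}.

(2). The affine function $\log\det$ has slope $\dim X$ at $X$. So we may assume $\rho(\CC^n)=0$. Apply the construction of Theorem~\ref{thm:finite} to $h=\overline\rho$ and a finite union of apartments $Y\supseteq{\cal X}$. For the kernel, take the S-divergence (see \cite{Sra}) in the normalization
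\[
\kappa(x,y):=2\log\det(x+y)-\log\det x-\log\det y=\sum_i2\log(e^{\mu_i/2}+e^{-\mu_i/2}),
\]
where the $e^{\mu_i}$ are the eigenvalues of $x^{-1}y$. By the Cauchy-Binet formula, $\det(x+y)$ is a positive sum of exponentials along every geodesic of $P_n\times P_n$. So $\kappa$ is convex. Since $d\le\|\mu\|_1\le\kappa\le\|\mu\|_1+n\log4$, it is $\sqrt n$-Lipschitz in each variable. Moreover $\kappa^\infty$ is the $\ell_1$-distance on each apartment.

It remains to show that $f^\infty$ is piecewise linear. For $u=\lambda\cdot{\cal U}$ and $\theta\in\RR$, put $u^\theta:=U_i$, where $i$ is the number of entries of $\lambda$ exceeding $\theta$ and $U_0:=\{0\}$. If $q\in Z$, then $q^\theta\in Z$. The function $g$ in (\ref{eqn:finfty}) is piecewise linear, and both $g$ and $f^\infty$ vanish on the Euclidean factor. For a minimizer $q$ in (\ref{eqn:finfty}), we therefore have
\[
f^\infty(u)=\int_\RR\bigl(L\kappa^\infty(u^\theta,q^\theta)+g(q^\theta)\bigr)d\theta
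\ge\int_\RR f^\infty(u^\theta)\,d\theta
=\sum_{i=1}^{n-1}(\lambda_i-\lambda_{i+1})f^\infty(U_i).
\]
The reverse inequality follows from the subadditivity of $f^\infty$.

(3). Apply Lemma~\ref{lem:hidden} to the plane $X_0=U_2$ of the standard flag and to the second simple root. Then $2\pi_\alpha X_0=(2,1,1,0,\ldots,0)\cdot{\cal U}$. Since $n\ge4$, we can choose planes $X_j\in O_j$ such that $X_0,X_1,\ldots$ pairwise intersect in $\{0\}$. Let $\rho:=\sigma-\frac32$ on these planes, and $\rho:=\sigma$ on all other subspaces.

The planes form a closed set, so $\rho$ is lower semicontinuous. No two of them are adjacent, so $\rho$ is submodular. For $\overline\rho$, the left-hand side of (\ref{eqn:hidden}) is $\rho(U_1)+\rho(U_3)=4n-10$, and the right-hand side is $4n-11$.
\end{proof}

The next example shows that very discontinuous functions can be realized as well.

\begin{Ex}
For a subspace $X$ defined over $\QQ$, let $A_X$ be a matrix whose columns are a basis of $X\cap\ZZ^n$. Put $\rho(X):=\log\det A_X^\top A_X$, which is twice the logarithm of Schmidt's height~\cite{Schmidt}. Put $\rho(X):=\infty$ for all other $X$. The sublevel sets of $\rho$ are finite, so $\rho$ is lower semicontinuous. By \cite[Lemma 2.32]{Hirai} and Jacobi's identity for complementary minors,
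\[
\rho(X)+b_X(x)=\log\det A_X^\top x^{-1}A_X.
\]
This is submodular in $X$. Indeed, extend a basis of $X\cap X'\cap\ZZ^n$ to bases of $X\cap\ZZ^n$ and $X'\cap\ZZ^n$. Their union generates a sublattice of finite index in $(X+X')\cap\ZZ^n$, and the Hadamard-Fischer inequality applies.

By Proposition~\ref{prop:envelope}, $\overline\rho$ is realizable. We obtain a convex function on $P_n$ whose slope is finite exactly in the directions of rational flags. The minimization over $p$ that defines it is the variational description of a Harder-Narasimhan filtration; see \cite{Cornut}.
\end{Ex}

\subsection{Nonconvex moment bodies}

Let $f$ be a smooth convex function on $P_n$, and let $s$ be the projection $\lambda\cdot{\cal U}\mapsto\lambda$. We call $\overline{s\nabla^\infty f(P_n)}$, the closure of the set of spectra of the gradients of $f$, the {\em moment body} of $f$. For a Kempf-Ness function it is the moment polytope, which is convex~\cite{GuilleminSternberg}; see \cite[Section 3.2]{Hirai}. If $f^\infty=\overline\rho$, then by \cite[Section 2.4]{Hirai} the moment body is the image under $s$ of the base polyhedron
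\[
B(\overline\rho)=\{p\in CP_n^\infty\mid\langle X,p\rangle\le\rho(X)\mbox{ for all subspaces }X,\ \langle\CC^n,p\rangle=\rho(\CC^n)\}.
\]
The base polyhedron meets each chamber in a convex polytope. Nevertheless, an arbitrary compact set can be used to prescribe the boundary of its image.

\begin{Thm}\label{thm:moment}
Let $\Sigma\subseteq[0,\frac12]^{n-1}$ be nonempty and compact. There is a smooth asymptotically submodular function on $P_n$ whose moment body is
\[
\bigcup_{y\in\Sigma}\Bigl\{\lambda\in\RR^n\ \Bigm|\ \lambda_1\ge\cdots\ge\lambda_n,\ \sum_{j=1}^n\lambda_j=0,\ \sum_{j=1}^i\lambda_j\le i(n-i)+y_i\ \ (1\le i<n)\Bigr\}.
\]
\end{Thm}
\begin{proof}
Let $t\mapsto y(t)$ be a continuous map from the Cantor set onto $\Sigma$. Let ${\cal V}^t$ be the osculating flag of the curve $(1,t,\ldots,t^{n-1})$. For $1\le i,j<n$, the subspaces $V_i^t$ and $V_j^{t'}$ are comparable only if $t=t'$. Let $\delta$ denote a metric on each Grassmannian. By compactness, there is a continuous nondecreasing function $\omega$ with $\omega(0)=0$ such that
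\[
\|y(t)-y(t')\|_\infty\le\omega\bigl(\max\{\delta(U_i,V_i^t),\delta(U_j,V_j^{t'})\}\bigr)
\]
for all flags ${\cal U}$, all $t,t'$, and $1\le i,j<n$.

Put $\phi(\{0\})=\phi(\CC^n):=0$. For a subspace $X$ of dimension $i$ with $0<i<n$, put
\[
\phi(X):=\max\Bigl\{0,\ \max_t\bigl(y_i(t)-\omega(\delta(X,V_i^t))\bigr)\Bigr\}.
\]
Then $\phi$ is continuous, $0\le\phi\le\frac12$, and $\phi(V_i^t)\ge y_i(t)$. Given any flag ${\cal U}$, choose $(j,t)$ minimizing $\delta(U_j,V_j^t)$. The choice of $\omega$ gives $\phi(U_i)\le y_i(t)$ for all $i$.

Let $\rho:=\sigma+\phi$. The function $\frac12\sigma+\phi$ is submodular, as one checks on adjacent pairs. By Theorem~\ref{thm:continuous}, it is realized by a convex function $f_1$ on $N=SL(n,\CC)/SU(n)$. The function $f_2(x):=\sum_{i=1}^{n-1}\log\trace\wedge^ix$ has positive definite Hessian on $N$, and $f_2^\infty=\frac12\sigma$. So $f_1+f_2$ is strictly convex in the sense of Greene and Wu. Their theorem~\cite{GreeneWu} approximates every such function uniformly by smooth convex functions. Pulling an approximation back to $P_n$, we get a smooth convex $f$ with $f^\infty=\overline\rho$.

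Write $S_i:=\lambda_1+\cdots+\lambda_i$. We claim that $p=\lambda\cdot{\cal U}$ lies in $B(\overline\rho)$ if and only if $S_n=0$ and $S_i\le\rho(U_i)$ for all $i$. These conditions are necessary, since $\langle U_i,p\rangle=S_i$. Conversely, assume them, and let $X\ne U_i$ have dimension $i$. Then $\langle X,p\rangle$ is the sum of $\lambda_j$ over an $i$-element set other than $\{1,\ldots,i\}$. Hence
\[
\langle X,p\rangle\le S_{i-1}+\lambda_{i+1}\le\tfrac12(S_{i-1}+S_{i+1})\le i(n-i)-\tfrac12\le\rho(X).
\]
This proves the claim. Taking the union over all flags ${\cal U}$ and using the two bounds on $\phi$, we obtain the stated set.
\end{proof}

For example, let $n=3$ and $\Sigma=\{(\frac12,0),(0,\frac12)\}$. The moment body contains $(\frac52,-\frac12,-2)$ and $(2,\frac12,-\frac52)$, but not their midpoint. So the convexity theorem for moment polytopes does not follow from geodesic convexity of the Kempf-Ness function, even together with asymptotic submodularity.

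\end{document}
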